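# A Short Proof of Exact Recovery for Least Squares Multiple Instance Learning on Well-Conditioned Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Dennis, Pabbaraju, Simhadri and Jain analyzed a multiple instance learning algorithm that alternates a least squares fit with a selection of high-scoring instances. We give a short proof of their recovery theorem in a corrected form. There are $n$ bags of each label, each holding $T$ instances in $\mathbb R^d$, and every positive bag contains $k$ true positives. The negatives are i.i.d. with isotropic sub-Gaussian noise. The positives are arbitrary fixed points within distance $\gamma$ of a center, with bounded second moment about it.

Suppose that $n\gtrsim dT/k^2$ and that the matrix of the two class centers has least singular value $\gtrsim\gamma+\sqrt{\log nT}$. Then, with probability at least $1-n^{-20}$, the algorithm selects exactly the true positives after $\log_2(nk)$ rounds. Three requirements are explicit here: conditioning of the centers, the second moment bound, and independence of the positives from the negatives. We show that the theorem is false if any one of them is dropped.

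## 1 Introduction

In multiple instance learning (MIL), labels are attached to bags of instances, and most instances in a positive bag may be negative. A natural algorithm gives every instance the label of its bag, fits a classifier, keeps the highest-scoring instances of the positive bags, and repeats. Theorem 3.1 of Dennis et al. [1] asserts that the least squares version of this algorithm finds the true positives in logarithmically many rounds.

The proof in [1] expands the selection inequality into four bilinear forms in an inverse Gram matrix, and estimates them with the help of the Sherman–Morrison–Woodbury formula. This is done for the first round, with a case distinction on the signal strength, and again for the later rounds.

We replace these calculations by one counting lemma. If a correct ranking is perturbed by a linear function $h$ of the noise, then selection makes $O(nk\|h\|^2)$ mistakes, up to a cap. We apply the lemma twice.

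- In the first round, $h$ is the rescaled classifier itself. It is short because it is close to a minimizer of within-class variance.
- In later rounds, $h$ is the difference between the current classifier and the oracle classifier trained on the true positives. Subtracting their normal equations shows that $nk\|h\|^2$ is a small multiple of the current number of mistakes.

One high-probability event serves all rounds, and the only outside input is standard sub-Gaussian concentration. The proof needs the three requirements listed in the abstract. Section 2 compares them with [1], and Section 4 shows that none can be dropped.

**Related work.** The outline of an initial estimate followed by a contraction is from [1], as is the comparison of the selected set with the true one. We know of no other proof of their theorem. Bounding the noise energy of all small subsets in order to contract a least squares iteration is the subset strong smoothness method of Bhatia, Jain and Kar [2]. Comparison with an oracle step is familiar from analyses of Lloyd-type algorithms [3, 4]. Our first round uses the classical link between least squares and Fisher's discriminant [5]. Within MIL, Kozdoba et al. [6] study training directly on bag labels, and Levien [7] studies EM-type iterations in a different, regression model.

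## 2 Problem Formulation and Main Result

Let $n\ge2$ and $1\le k<T$. Let $P$ and $N$ index the instances in the positive and negative bags, so $|P|=|N|=nT$. The set $S_*\subset P$ of true positives has $k$ elements in each positive bag. We call the elements of $D=P\setminus S_*$ *decoys*. The instances are

$$x_j=\mu^++g_j\quad(j\in S_*),\qquad x_j=\mu^-+g_j\quad(j\in N\cup D).$$

For $j\in N\cup D$, the $g_j$ are i.i.d., isotropic and sub-Gaussian with norm at most $\psi$ (Definition 3.1). For $j\in S_*$, they are arbitrary fixed vectors such that

$$\|g_j\|\le\gamma,\qquad \frac1{nk}\sum_{j\in S_*}(h^\top g_j)^2\le\sigma^2\|h\|^2\quad\text{for all }h.\tag{2.1}$$

One may always take $\sigma=\gamma$, but $\sigma$ can be much smaller. By conditioning, the model includes random positives with any dependence among themselves, provided they are independent of the negatives. Put

$$\Delta=\mu^+-\mu^-,\qquad s=s_{\min}([\mu^+\ \mu^-])=\min_{a^2+b^2=1}\|a\mu^++b\mu^-\|.$$

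Write $\operatorname{avg}_J$ and $\operatorname{Var}_J$ for the empirical mean and variance over $j\in J$. For nonempty $S\subseteq P$, let $w(S)$ be the minimizer (of least norm, if there are several) of

$$L_S(w)=\operatorname{avg}_S(1-w^\top x_j)^2+\operatorname{avg}_N(1+w^\top x_j)^2 .$$

The algorithm is

$$S_0=P,\qquad w_r=w(S_r),\qquad S_{r+1}\in\arg\max_{S\in\mathcal F}\ \sum_{j\in S}w_r^\top x_j .\tag{2.2}$$

Here $\mathcal F$ is any family of $nk$-element subsets of $P$ that contains $S_*$. For example, it may prescribe $k$ instances per bag, or $k$ consecutive instances per bag. Ties are broken arbitrarily. As in [1], an instance of $N$ has relative weight $1$ in the first fit and $k/T$ afterwards.

**Theorem 2.1.** *In the model above, there is a constant $C$, depending only on $\psi$ and $\sigma$, with the following property. Suppose that*

$$s\ge C\big(\gamma+\sqrt{\log nT}\big),\qquad n\ge C\,dT/k^2 .\tag{2.3}$$

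*Then, with probability at least $1-n^{-20}$, we have $|S_{r+1}\setminus S_*|\le\frac12|S_r\setminus S_*|$ for all $r\ge1$, and $S_r=S_*$ for all $r\ge\log_2(nk)$.*

**Comparison with the original.** We had access to the appendix of [1] but not to its main text, so we take the model, the algorithm and the hypotheses from that appendix. It uses $\|\sum_{j\in J}g_j\|\le\gamma|J|$ for $J\subseteq S_*$, which is equivalent to $\|g_j\|\le\gamma$. With a constant $C$ depending on $\psi$, its other hypotheses are

$$\begin{gathered}\|\Delta\|\ge C\gamma\log nT,\qquad \|\Delta\|^2\ge C(\|\mu^+\|+\|\mu^-\|)\log nT,\\ n\ge C\,dT/k^2,\qquad nT\ge C(d+\log n).\end{gathered}\tag{2.4}$$

Our three requirements relate to it as follows.

- **Conditioning.** After (A.2.5) and (A.2.17), the original proof invokes $s^2\ge\frac12\|\Delta\|^2$. This is an additional assumption on the centers. Together with (2.4) it gives $s\ge\frac C3(\gamma+1)\log nT$, so our separation condition is weaker.
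- **Second moment.** The estimates after (A.2.7) and (A.2.19) use upper bounds on a noise second moment matrix that includes the positives. These do not follow from (2.4). We record such a bound through $\sigma$. For bounded $\gamma$ it is automatic.
- **Independence.** The appendix does not specify how the positives relate to the negatives. We fix the positives before the negatives are drawn.

The number of rounds is written as $\log n$ in [1]. The quantity contracted in its lemmas is the number of mistakes divided by $nk$, so that argument also calls for $O(\log nk)$ rounds. The two orders agree when $k\le n^{O(1)}$.

**Proposition 2.2.** *Let $T=2$ and $k=1$, let the negative noise be standard Gaussian, and select one instance per bag. For every $C$ there are examples of each kind below, with $n$ arbitrarily large, that satisfy (2.4) but in which, with probability at least $1/2$, $S_r$ is not eventually equal to $S_*$.*

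- *(a) The positives are fixed and noiseless, but $s=0$.*
- *(b) The positives are fixed and $s^2=\frac12\|\Delta\|^2$, but $\sigma$ is unrestricted.*
- *(c) $s^2=\frac12\|\Delta\|^2$ and $\gamma=\sigma=\sqrt2$, but the positives depend on one decoy.*

## 3 Proof of Theorem 2.1

### 3.1 Preliminaries

We collect the concentration bounds, the counting lemma, and the properties of the oracle $w_*=w(S_*)$.

**Definition 3.1.** A random vector $g$ is isotropic and sub-Gaussian with norm at most $\psi$ if $\mathbb Eg=0$, $\mathbb Egg^\top=I$, and $(\mathbb E|h^\top g|^p)^{1/p}\le\psi\sqrt p$ for all unit vectors $h$ and all $p\ge1$.

**Theorem 3.2** ([8]). *Let $g_1,\dots,g_m\in\mathbb R^d$ be independent vectors of this kind, and let $t\ge1$. With $C_\psi$ depending only on $\psi$, each of the following holds with probability at least $1-2e^{-t}$.*

- *(i) $\big|(\sum_j(h^\top g_j)^2)^{1/2}-\sqrt m\big|\le C_\psi\sqrt{d+t}$ for all unit vectors $h$.*
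- *(ii) $\|\frac1m\sum_jg_j\|\le C_\psi\sqrt{(d+t)/m}$.*
- *(iii) $|h^\top g_1|\le C_\psi\sqrt t\,\|h\|$, for a given fixed $h$.*

Parts (i) and (iii) are Theorem 5.39 and Lemma 5.5 of [8]. Part (ii) follows by applying (i) to the single vector $m^{-1/2}\sum_jg_j$, which is isotropic and has sub-Gaussian norm $O(\psi)$ by Lemma 5.9 of [8].

Throughout Section 3, $\lesssim$ and $O(\cdot)$ hide constants that depend only on $\psi$ and $\sigma$. We take $C=\varepsilon^{-4}$, with $\varepsilon>0$ sufficiently small in terms of these constants. Set

$$\alpha=\frac kT,\qquad \ell=\log\frac e\alpha,\qquad \delta=\sqrt{\frac{d+\log n}{nT}},\qquad \bar m=\Big\lceil\frac{\varepsilon nk}\ell\Big\rceil .$$

Then (2.3) implies

$$d+\log n\le2\varepsilon^2nk,\qquad \delta\lesssim\varepsilon\alpha s,\qquad s^{-2}+\delta^2\lesssim\varepsilon^2/\ell,\qquad \bar m\le2\varepsilon nk/\ell.\tag{3.1.1}$$

To see this, write the sample size condition as $d\le\varepsilon^4\alpha nk$. The first bound follows since $\log n\le\sqrt{nk}\le\varepsilon^2nk$. The second follows from $\delta^2\lesssim d\log n/(nT)\le\alpha^2\log n$. The third uses $\ell\lesssim\log nT$, $\delta^2\le2\varepsilon^2\alpha$ and $\ell\le1/\alpha$. The last holds since $\varepsilon nk/\ell\ge\varepsilon\alpha nk\ge1$.

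**Lemma 3.3.** *With probability at least $1-n^{-20}$, the following hold for all $h\in\mathbb R^d$.*

- *(E1) For $J=N$ and $J=N\cup D$,*
$$\|\operatorname{avg}_Jg_j\|\lesssim\delta,\qquad \tfrac12\|h\|^2\le\operatorname{Var}_J(h^\top g_j)\le\operatorname{avg}_J(h^\top g_j)^2\le2\|h\|^2.$$
- *(E2) $\sum_{j\in J}(h^\top g_j)^2\lesssim\sqrt\varepsilon\,nk\|h\|^2$ for every $J\subseteq D$ with $|J|\le\bar m$.*
- *(E3) $|w_*^\top g_j|\lesssim\sqrt{\log nT}\,\|w_*\|$ for every $j\in D$.*

*Proof.* Let $t_0=\log(12n^{20})\lesssim\log n$. Since $\delta\lesssim\varepsilon$, (E1) follows from Theorem 3.2(i) and (ii) with $t=t_0$.

The number of sets in (E2) is at most $e^H$, where

$$H=\bar m\log\frac{enT}{\bar m}\le\frac{2\varepsilon nk}{\ell}\Big(\ell+\log\frac\ell\varepsilon\Big)\lesssim\sqrt\varepsilon\,nk .$$

Apply (i) to each set with $t=t_0+H$. This bounds the sum by $O(\bar m+d+t_0+H)\|h\|^2$, which suffices by (3.1.1).

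The vector $w_*$ depends only on the instances in $S_*\cup N$, so it is independent of the decoys. Conditioning on it and applying (iii) with $t=t_0+\log nT$ to each decoy gives (E3).

The total failure probability is at most $(4+1+1)\cdot2e^{-t_0}=n^{-20}$. ∎

We work on this event from now on. The rest of the proof is deterministic.

**Lemma 3.4** (Counting mistakes). *Let $w,h\in\mathbb R^d$ and $f_j=w^\top x_j-h^\top g_j$. Suppose that $f_i\ge f_j+\frac12$ for all $i\in S_*$ and $j\in D$. If $S$ maximizes $\sum_{j\in S}w^\top x_j$ over $\mathcal F$, then*

$$\min\{|S\setminus S_*|,\ \bar m\}\lesssim nk\|h\|^2 .$$

*Proof.* Let $p$ be the left side, and assume $p\ge1$. The sets $S\setminus S_*$ and $S_*\setminus S$ have equal size. Since $S_*\in\mathcal F$, the average score $w^\top x_j$ on the first is at least that on the second. This remains true for the set $F$ of the $p$ highest scorers in $S\setminus S_*$ and the set $M$ of the $p$ lowest scorers in $S_*\setminus S$. Hence

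$$\frac p2\le\sum_Mf_j-\sum_Ff_j\le\sum_Fh^\top g_j-\sum_Mh^\top g_j\lesssim\sqrt{p\,nk}\,\|h\|,$$

where the last step uses Cauchy–Schwarz, (E2) and (2.1). ∎

Define $A_S=\operatorname{avg}_Sx_jx_j^\top+\operatorname{avg}_Nx_jx_j^\top$ and $Q_S(h)=h^\top A_Sh$. By (E1), $Q_S(h)\ge\operatorname{Var}_N(h^\top x_j)\ge\frac12\|h\|^2$. Thus every fit is unique, and it satisfies

$$A_Sw(S)=\operatorname{avg}_Sx_j-\operatorname{avg}_Nx_j,\qquad L_S(v)=L_S(w(S))+Q_S(v-w(S)).\tag{3.1.2}$$

We will also interpolate at two points. If $B\in\mathbb R^{d\times2}$ has $s_{\min}(B)\ge s/2$ and $c\in[-1,1]^2$, then

$$v=B(B^\top B)^{-1}c\quad\text{satisfies}\quad B^\top v=c,\quad\|v\|\le3/s.\tag{3.1.3}$$

**Lemma 3.5.** *(a) If $|S|=nk$ and $|S\setminus S_*|\le nk/2$, then $\|h\|^2+(h^\top\mu^+)^2+(h^\top\mu^-)^2\lesssim Q_S(h)$ for all $h$.*

*(b) The oracle score $w_*^\top x_j$ is $1+O(\varepsilon)$ for every $j\in S_*$, and $-1+O(\varepsilon)$ for every $j\in D$.*

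*Proof.* (a) We already have $\|h\|^2\le2Q_S(h)$. Average the inequality $(h^\top\mu^\pm)^2\le2(h^\top x_j)^2+2(h^\top g_j)^2$ over $S\cap S_*$ for $\mu^+$, and over $N$ for $\mu^-$. The claim follows from $|S\cap S_*|\ge nk/2$, (2.1) and (E1).

(b) By (3.1.3), choose $v$ with $v^\top\mu^\pm=\pm1$ and $\|v\|\le3/s$. Then

$$Q_{S_*}(v-w_*)\le L_{S_*}(v)\le(\sigma^2+2)\|v\|^2\lesssim s^{-2}.$$

Part (a) gives $w_*^\top\mu^\pm=\pm1+O(1/s)$ and $\|w_*\|\lesssim1/s$. By (2.1) and (E3), every $j\in P$ has $|w_*^\top g_j|\lesssim(\gamma+\sqrt{\log nT})/s\le\varepsilon$. ∎

### 3.2 Main Proof

For $r\ge1$, let $m_r=|S_r\setminus S_*|=|S_*\setminus S_r|$ be the number of mistakes.

*Proof of Theorem 2.1.* Lemma 3.6 below gives $m_1<\bar m\le nk/2$. By induction, Theorem 3.7 gives $m_{r+1}\le m_r/2$ for every $r\ge1$. Hence $m_r<2^{-r}nk$. Since $m_r$ is an integer, it vanishes for $r\ge\log_2(nk)$. ∎

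**Lemma 3.6.** *Under (2.3), on the event of Lemma 3.3, $m_1<\bar m$.*

*Proof.* Let $\hat\mu^+=\operatorname{avg}_{S_*}x_j$, $\hat\mu^-=\operatorname{avg}_{N\cup D}x_j$ and $\hat\Delta=\hat\mu^+-\hat\mu^-$. By (2.1) and (E1), $\|\hat\mu^\pm-\mu^\pm\|\lesssim1$, so $s_{\min}([\hat\mu^+\ \hat\mu^-])\ge s/2$. Splitting the second moment of each class into squared mean and variance gives

$$Q_P(h)=\alpha(h^\top\hat\mu^+)^2+(2-\alpha)(h^\top\hat\mu^-)^2+W(h),\tag{3.2.1}$$

where $W(h)=\alpha\operatorname{Var}_{S_*}(h^\top g_j)+(2-\alpha)\operatorname{Var}_{N\cup D}(h^\top g_j)$. By (2.1) and (E1), $\frac12\|h\|^2\le W(h)\lesssim\|h\|^2$.

Let $u$ minimize $Q_P$ on the hyperplane $h^\top\hat\Delta=1$, and put $q=Q_P(u)>0$, so that $u=qA_P^{-1}\hat\Delta$. On this hyperplane, the sum of the first two terms of (3.2.1) is smallest when $h^\top\hat\mu^+=1-\alpha/2$ and $h^\top\hat\mu^-=-\alpha/2$, where it equals $\alpha(1-\alpha/2)$. By (3.1.3), some $v$ with $\|v\|\le3/s$ takes these two values. So $Q_P(u)\le Q_P(v)$ forces $W(u)\le W(v)\lesssim s^{-2}$, and

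$$\|u\|\lesssim1/s,\qquad q\lesssim\alpha+s^{-2}.\tag{3.2.2}$$

Since $\operatorname{avg}_Px_j+\operatorname{avg}_Nx_j=\alpha\hat\mu^++(2-\alpha)\hat\mu^-$, the normal equation (3.1.2) reads

$$A_Pw_0=\alpha\hat\Delta+\xi,\qquad \xi=2(\hat\mu^--\operatorname{avg}_Nx_j),$$

and $\|\xi\|\lesssim\delta$ by (E1). Positive rescaling does not affect selection, so we may replace $w_0$ by

$$w=\frac q\alpha w_0=u+\frac q\alpha A_P^{-1}\xi .$$

Using $\|A_P^{-1}\|\le2$, (3.2.2) and (3.1.1), we get

$$\|w\|\lesssim\frac1s+\delta+\frac{\delta}{\alpha s^2}\lesssim\frac\varepsilon{\sqrt\ell},\qquad w^\top\hat\Delta=1+\frac{u^\top\xi}\alpha=1+O(\varepsilon).$$

As $\|\hat\Delta-\Delta\|\lesssim1$, it follows that $w^\top\Delta\ge\frac12$. Lemma 3.4 therefore applies with $h=w$, for which $f_j=w^\top\mu^\pm$. It gives $\min\{m_1,\bar m\}\lesssim\varepsilon^2nk/\ell\le\varepsilon\bar m$. For small $\varepsilon$ this forces $m_1<\bar m$. ∎

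**Theorem 3.7.** *Under (2.3), on the event of Lemma 3.3, if $r\ge1$ and $m_r\le\bar m$, then $m_{r+1}\le m_r/2$.*

*Proof.* Put $h=w_r-w_*$, $Q=Q_{S_r}(h)$, $F=S_r\setminus S_*$ and $M=S_*\setminus S_r$. Subtract the normal equations (3.1.2) for $S_r$ and $S_*$, and take the inner product with $h$:

$$nk\,Q=\sum_F(1-w_*^\top x_j)\,h^\top x_j-\sum_M(1-w_*^\top x_j)\,h^\top x_j .\tag{3.2.3}$$

By Lemma 3.5(b), the residual $1-w_*^\top x_j$ is $O(1)$ on $F$ and $O(\varepsilon)$ on $M$. Both sets have $m_r\le\bar m\le2\varepsilon nk$ elements. Writing $x_j=\mu^\pm+g_j$ and using Lemma 3.5(a), (E2) and (2.1), we have

$$\sum_F(h^\top x_j)^2\lesssim\sqrt\varepsilon\,nk\,Q,\qquad \sum_M(h^\top x_j)^2\lesssim nk\,Q .$$

Cauchy–Schwarz in (3.2.3) now gives $nk\,Q\lesssim\varepsilon^{1/4}\sqrt{m_r\,nk\,Q}$, that is,

$$nk\,Q\lesssim\sqrt\varepsilon\,m_r .\tag{3.2.4}$$

In particular $|h^\top\mu^\pm|\lesssim\varepsilon^{1/4}$ by Lemma 3.5(a). Therefore

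$$w_r^\top x_j-h^\top g_j=w_*^\top x_j+h^\top\mu^\pm=\pm1+O(\varepsilon^{1/4}),$$

with the upper sign on $S_*$ and the lower sign on $D$. Lemma 3.4 and (3.2.4) yield

$$\min\{m_{r+1},\bar m\}\lesssim nk\|h\|^2\lesssim\sqrt\varepsilon\,m_r.$$

For small $\varepsilon$ the minimum is at most $m_r/2<\bar m$, so it equals $m_{r+1}$. ∎

## 4 Details of the Counterexamples

This section proves Proposition 2.2 and is not used in the proof of Theorem 2.1. Each positive bag now holds one true positive and one decoy.

In (a) and (b), we fix a large $n$ and the Gaussian noise, and let a scale $t$ tend to infinity. Least squares scores are unchanged by an invertible rescaling of coordinates. They are also continuous in the data wherever $A_S$ is nonsingular. There are finitely many sets $S$, so strict comparisons between limiting scores hold simultaneously for all large $t$. In particular, their probabilities converge as $t\to\infty$.

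**(a) Ill-conditioned centers.** Take $d=2$, $\mu^-=t^3e_1$, $\mu^+=(t^3+t^2)e_1$, and $g_j=0$ on $S_*$. Then (2.4) holds for large $t$.

After the first coordinate is divided by $t^3$, the instances converge to $(1,g_{j,2})$. So the scores fitted to any $S$ converge to $c_S+\theta_Sg_{j,2}$. The slope $\theta_S$ is a positive multiple of $\operatorname{avg}_Sg_{j,2}-\operatorname{avg}_Ng_{j,2}$, and is almost surely nonzero.

With probability $1-2^{1-n}$, the second coordinates of the decoys take both signs. Then, for every $S$, some decoy outscores the true positive in its bag. Hence $S_*$ is never selected.

**(b) Large second moment.** Take $d=3$, $\mu^+=te_1$, $\mu^-=te_2$, $n$ odd and $\rho=n^{-1/4}$. Define

$$p_1=e_1,\qquad p_2=(1+\rho)e_1+\tfrac{\rho^2}3e_3,\qquad p_3=e_1+\rho e_3=\tfrac3\rho p_2-\big(2+\tfrac3\rho\big)p_1 .$$

The positives are $(n-1)/2$ copies each of $tp_1$ and $tp_2$, and one copy of $tp_3$. We may take $\gamma=2\rho t$, so (2.4) holds for large $n$ and $t$.

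After division by $t$, all negatives converge to $e_2$. Let $S$ be $P$, or any feasible set containing all copies of $p_1$ and $p_2$. The limiting fit is nonsingular and splits into a fit along $e_2$ and a fit in the span of $e_1,e_3$. The first gives the negatives a score in $[-1,0]$.

In the second, the vector $e_1-\frac3\rho e_3$ gives $p_1,p_2,p_3$ the scores $1,1,-2$. So the optimal sum of squared residuals over the positives in $S$ is at most $9$. The fitted scores of $p_1$ and $p_2$ are therefore $1+O(n^{-1/2})$, and by linearity that of $p_3$ is $-2+O(n^{-1/4})$. By induction, every round keeps all copies of $p_1$ and $p_2$ and misses $p_3$.

**(c) Dependence on a decoy.** Let $n\to\infty$ through even values, with $d=\lfloor n^{1/4}\rfloor$, $t=\log^2n$, $\mu^+=te_1$ and $\mu^-=te_2$. Fix a decoy $i$. Let $z$ be the unit vector along the component of $g_i$ orthogonal to $e_1,e_2$. Give half of the positives the noise $e_1-z$, and the other half $z-e_1$. Then (2.4) holds for large $n$.

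Replacing the average over $N$ in $L_{S_*}$ by its expectation gives the loss

$$(1-t\,w^\top e_1)^2+(w^\top e_1-w^\top z)^2+(1+t\,w^\top e_2)^2+\|w\|^2 .$$

Its minimizer is

$$\tilde w=\frac{t}{t^2+3/2}\Big(e_1+\frac z2\Big)-\frac t{t^2+1}e_2.$$

This vector gives each positive the score $1+o(1)$. It gives decoy $i$ the score $(1+o_{\mathbb P}(1))\sqrt d/(2t)$, which tends to infinity.

By Theorem 3.2, the replacement changes the matrix of the normal equation by $O_{\mathbb P}(t\sqrt{d/n})$ and its right side by $O_{\mathbb P}(\sqrt{d/n})$. Also $\|\tilde w\|=O(1/t)$, and $A_{S_*}\succeq I/2$ with probability tending to one. Hence $\|w_*-\tilde w\|=O_{\mathbb P}(\sqrt{d/n})$, and the two scores in the bag of $i$ change by only $O_{\mathbb P}(d/\sqrt n)=o_{\mathbb P}(1)$. So, with probability tending to one, $S_*$ is not a fixed point of (2.2). ∎
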